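# The cost of a fixed topology in single-port Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Gradient Coding handles stragglers and congestion by aggregating coded gradients over a tree. The tree is chosen before the delays of the workers are known. We ask how much completion time is lost by fixing a sparse topology in advance, and which topology loses least. We consider $N$ workers with computation load at most $(s+1)/N$, where $s+1$ divides $N$. Every message takes time $t_c$, nodes receive one message at a time, a worker communicates only after finishing its computation, and scheduling signals are free. The regret of a scheme is the largest amount, over all i.i.d. computation times with finite mean, by which its expected completion time exceeds that of the best scheme of the same load on a complete network.

For fixed $s$ and fixed integer $\Delta\ge2(s+1)$, we prove that the least regret with $\Delta N$ links is $(\alpha(N)\pm O(1))\,t_c$, where $\alpha$ is the inverse Ackermann function. Every tree, with any gradient code of this load, has regret $\Omega(t_c\log N)$. Our network comes with a guarantee for each individual pattern of delays, and for $s=0$ it needs only $(1+\varepsilon)N$ links. For shifted exponential times we give the optimal expected completion time in closed form, to within $8t_c$. If workers may also communicate while computing, the least regret becomes $(1+o(1))\,t_c\log_2\log N$, and the same network attains it.

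# Chapter 1. Introduction

In synchronous distributed gradient descent, workers compute gradients on parts of a dataset and a master collects the sum. Two effects determine the duration of an epoch:

1. **Stragglers.** Some workers finish much later than the rest, and they cannot be identified beforehand.
2. **Congestion.** A node receives one gradient vector at a time, so responses sent to the same node form a queue.

Gradient Coding [2] addresses the first effect by storing data redundantly. Tree Gradient Coding (TGC) [3] also addresses the second, by aggregating along a regular tree. Kulkarni [1] analyzed the completion time of TGC on two-level irregular trees. That work leaves open which topology on $N$ nodes minimizes the completion time. It also leaves open a closed form for the expected completion time, and the case where communication and computation times are comparable.

## 1.1 Problem gap and Contributions

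The best topology depends on the delays. When all workers finish together, a deep tree that halves the number of partial sums in every step is best. When a few workers finish very late, each needs a short route to the master. With $K$ late workers, the network should behave like a good tree on those particular $K$ workers. A complete network can do this for every $K$, but it has quadratically many links, whereas a tree has $N$.

We therefore ask for one sparse topology that is close to optimal for all delay distributions at once, and we optimize over the code, the graph and the protocol together. We use the single-port model of Section 3.1: the load is at most $(s+1)/N$, workers are silent until they finish, and scheduling signals are free. Our contributions are the following.

1. **The optimal trade-off.** With $\Delta N$ links, $\Delta\ge 2(s+1)$, the least worst-case loss over i.i.d. delays is $\alpha(\Delta,N/(s+1))$ message times, up to an additive $O(\log(s+2))$. Here $\alpha$ is the two-parameter inverse Ackermann function (Theorem 1).
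2. **The optimal completion time.** For every i.i.d. distribution with finite mean, we determine the optimum over all schemes of this load to within $3t_c$ (Theorem 2). For shifted exponential times this yields a closed form that holds for every ratio of communication to computation time.
3. **A network for every delay pattern.** The upper bound in item 1 comes from a guarantee that holds for each realization of the delays, including those in which the relays themselves straggle (Theorem 3). The lower bound holds even for protocols that know all delays in advance (Theorem 4).
4. **Trees are not enough.** For fixed $s$ and large $N$, every tree with every code of this load is a constant factor slower than optimal for some two-point delay distribution (Theorem 5).

Section 3.5 treats workers that can communicate while computing.

# Chapter 2. Background

## 2.1 Gradient Coding

The master needs $g=\sum_x g_x$, where $g_x$ is the gradient at data point $x$ and there are $d$ points. The computation load is the largest fraction of the points held by one worker. Tolerating any $s$ stragglers requires load $(s+1)/N$ [2]. Throughout, we write

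$$\rho=s+1,\qquad n=N/\rho,$$

and assume that $n$ is an integer dividing $d$. The *fractional repetition* code of [2] attains this load. It splits the workers into $n$ groups of size $\rho$ and the data into $n$ equal parts, and gives part $j$ to every member of group $j$.

## 2.2 Tree Gradient Coding

In TGC each parent decodes from its fastest children, adds its own gradient and forwards the result. Its expected completion time under shifted exponential delays is bounded in [3] for regular trees, and in [1] for two-level trees with fan-ins $n_1,n_2$. The upper and lower bounds in [1] differ by a term of order $\min(n_1,n_2)\,t_c$. Unequal loads across levels are studied in [4]. These analyses concern particular schemes, and do not bound the completion time of other codes and topologies.

### 2.2.1 Other literature

Behrouzi-Far and Soljanin [5] showed that balanced replication is the best assignment of disjoint batches for exponential service times, and compared it with some overlapping assignments. Their model has no congestion. The effect of random delays on a fixed reduction tree is analyzed in [6]. Several systems adapt the reduction to the order in which workers arrive [7, 8, 9]. For known integer arrival times $t_i$, Golumbic [10] showed that the best binary merging tree finishes at time $\lceil\log_2\sum_i2^{t_i}\rceil$. Our benchmark is this quantity, and Lemmas 1(c) and 2 are versions of his argument.

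Grigni and Peleg [11] studied how many links are needed for fast broadcast to all nodes. Our problem differs in that unknown subsets of nodes become ready at unknown times.

We use three further ideas from earlier work. The first is Pinsker's random concentrators [12]. The second is Ackermann-type shortcutting of a path [13]. The third is a pigeonhole argument over ranges of vertex degrees, from the lower bounds for bounded-depth superconcentrators [14, 15], where inverse Ackermann trade-offs also occur. Those trade-offs concern the depth of a network. Here the depth is unrestricted, and the quantity bounded is the excess over a completion time that is itself at least $\log_2 n$ message times. To our knowledge, no trade-off between links and this excess was known.

## 2.3 Mathematical tools

We write $\log$ for $\log_2$, and $H_n=\sum_{i\le n}1/i$.

**Ackermann's function.** For integers $x\ge1$, let $A_0(x)=x+1$, and let $A_{k+1}(x)$ be the result of applying $A_k$ to $x$ a total of $x+1$ times. Then $A_1(x)=2x+1$ and $A_2(x)=2^{x+1}(x+1)-1$. The function increases in both arguments, and

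$$A_{k+1}(x)\ge A_k(A_k(x)),\qquad A_k(x)\ge2^kx,\qquad A_{k+3}(x)\ge2^{k+10}x. \tag{2.1}$$

The last two bounds follow from the first, which gives $A_{k+1}\ge2A_k$ for $k\ge1$ and $A_3(x)\ge 2^8A_2(x)\ge2^{10}x$. Define

$$\alpha(D,n)=\min\{k\ge0:A_k(D)\ge n\},\qquad \alpha(n)=\alpha(1,n).$$

For example, $\alpha(n)\le4$ for $n\le2^{2047}$. (In [1, 3] the letter $\alpha$ denotes a straggler ratio, which we do not use.) We need one more fact:

$$\alpha(D,n)\le\alpha(D',n)+j+1\quad\text{whenever } D'\le2^jD,\ j\ge0. \tag{2.2}$$

Indeed, for $k=\max(\alpha(D',n),j)$ we have $A_{k+1}(D)\ge A_k(A_k(D))\ge A_k(D')\ge n$.

**Finner's inequality** [16]. Let $f_1,\dots,f_d$ be nonnegative functions of independent random variables, and let $0<w\le1$. If each variable appears in at most $1/w$ of the functions, then

$$\mathbb E\prod_xf_x^{\,w}\le\prod_x(\mathbb Ef_x)^w. \tag{2.3}$$

# Chapter 3. Work

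## 3.1 Model

We measure time in units of $t_c$. Worker $v$ finishes its computation at time $T_v\ge0$. A *scheme* has three parts:

- a *placement*, which gives each worker at most $d/n$ points and gives each point to at least one worker;
- a *topology*, which is an undirected graph on the workers and the master;
- a *protocol*, which schedules the messages.

The placement and topology are fixed in advance. The protocol obeys the following rules.

**(R1)** A message crosses one link and takes one unit of time. A node sends at most one message at a time and receives at most one at a time.

**(R2)** Worker $v$ neither sends nor receives before $T_v$.

**(R3)** A message may be any function of what its sender knows when it starts sending. The schedule may depend on the computation times, at no cost, but not on the gradient values. At the *completion time* $T_C$ the master must know $g$ exactly, whatever the values $g_x$.

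A protocol is *causal* if its decisions at time $t$ depend only on the finishing events up to $t$. The protocols that attain our upper bounds on regret are causal and send plain sums. Our lower bounds hold for all protocols.

For a distribution $P$ on $[0,\infty)$ with finite mean, let $T^*(P)$ be the infimum of $\mathbb E[T_C]$ over all schemes when the $T_v$ are i.i.d. with law $P$. The competing schemes may use the complete graph, and the law $P$ is the same for all of them. The *regret* of a scheme is

$$\sup_P\big(\mathbb E[T_C]-T^*(P)\big).$$

Let $\mathrm{Reg}(N,s,\Delta)$ be the infimum of the regret over schemes with at most $\Delta N$ links. Our main result is the following.

**Theorem 1.** *Under (R1)–(R3), for every integer $\Delta\ge2\rho$,*

$$\big|\mathrm{Reg}(N,s,\Delta)-\alpha(\Delta,n)\big|\le C\log(2\rho),$$

*where $C$ is an absolute constant.*

For fixed $s$ and $\Delta$ this reads $\mathrm{Reg}=\alpha(N)\pm O(1)$. We first determine $T^*(P)$, then derive the upper bound, and then the lower bound.

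## 3.2 Optimal completion time

Split the workers into $n$ groups of size $\rho$, and let $M_j$ be the earliest finishing time in group $j$. Put

$$\Lambda=\log\sum_{j=1}^n2^{M_j}.$$

**Theorem 2.** *Under (R1)–(R3), every $P$ with finite mean satisfies*

$$\mathbb E[\Lambda]\le T^*(P)\le\mathbb E[\Lambda]+3.$$

We begin by extracting a tree from an arbitrary execution. Call a message *useful* if it begins a chain of messages that reaches the master by time $T_C$, each sent by the receiver of the previous one after that one has arrived. Call a worker *used* if it sends a useful message.

For a used worker $v$, let $\ell_v$ be the starting time of its last useful message, and let the receiver of that message be its parent. Give the master the value $\ell=T_C$. The value of $\ell$ increases by at least 1 from child to parent. So the used workers form a tree rooted at the master, which we call the *critical tree*. Let $c_v$ be the number of children of $v$ in it.

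**Lemma 1.**

*(a) Every data point is held by a used worker $v$ with $T_v\le\ell_v$.*

*(b) For a node $u$ of the critical tree and $x\ge0$, at most $\binom{\lfloor x\rfloor}{\delta}$ descendants $v$ at distance $\delta$ from $u$ have $\ell_v\ge\ell_u-x$. In total, at most $2^{\lfloor x\rfloor}$ nodes in the subtree of $u$ do.*

*(c) $\sum_{v\text{ used}}2^{\ell_v-c_v}\le2^{T_C}$.*

*None of these statements requires (R2).*

*Proof.* If (a) failed for a point $x$, the master's knowledge at time $T_C$ would not depend on $g_x$.

Order the children of each node $u$ by decreasing $\ell$. Since $u$ receives one message at a time, its $i$-th child has $\ell\le\ell_u-i$. A descendant counted in (b) is therefore specified by $\delta$ positive integers with sum at most $\lfloor x\rfloor$. There are $\binom{\lfloor x\rfloor}{\delta}$ such sequences.

For (c), induction shows that the sum over the subtree of $u$ is at most $2^{\ell_u}$, because $2^{-c}+\sum_{i=1}^c2^{-i}=1$. ∎

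The next lemma describes repeated pairing of partial sums.

**Lemma 2.** *Let $y(t)$ and $\nu(t)$ be nonnegative integers with $y(-1)=0$ and $y(t+1)\le\lceil y(t)/2\rceil+\nu(t+1)$ for $t\ge-1$. If $\sum_{t\ge0}\nu(t)2^t\le\Phi$, then $y(t)\le1$ for every integer $t\ge\max(0,\log\Phi)$.*

*Proof.* The recurrence gives $(y(t+1)-1)2^{t+1}\le(y(t)-1)2^t+\nu(t+1)2^{t+1}$. Summing, $(y(t)-1)2^t<\Phi$. ∎

*Proof of Theorem 2.* We first derive the lower bound. By (R2), a used worker finishes before it receives from any child, so $T_v\le\ell_v-c_v$. Let $W(x)$ be the set of workers holding $x$, and let $M(x)=\min_{v\in W(x)}T_v$. The used workers cover the data and each holds at most $d/n$ points. Lemma 1 therefore gives

$$2^{T_C}\ge\sum_{v\text{ used}}2^{T_v}\ge Z,\qquad\text{where } Z=\frac nd\sum_x2^{M(x)}. \tag{3.1}$$

We compare $Z$ with $2^\Lambda$ through Laplace transforms. Fix $\theta>0$, and let $F$ be the distribution function of $\exp(-\theta2^{T_v})$. The function

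$$\phi(k)=\int_0^1\big(1-F(u)^k\big)\,du$$

is nondecreasing and concave for real $k\ge1$, and $\mathbb E\exp(-\theta2^{M(x)})=\phi(|W(x)|)$. The average of $|W(x)|$ over $x$ is at most $\rho$. Applying (2.3) with $w=n/d$, then the AM–GM inequality, and then concavity, we obtain

$$\mathbb Ee^{-\theta Z}\le\prod_x\phi(|W(x)|)^{n/d}\le\phi(\rho)^n=\mathbb Ee^{-\theta2^\Lambda}.$$

For $z\ge1$ we have $\ln z=\int_0^\infty(e^{-\theta}-e^{-\theta z})\,d\theta/\theta$, with a nonnegative integrand. Both $Z$ and $2^\Lambda$ are at least 1, so

$$\mathbb E[\log Z]\ge\mathbb E[\Lambda]. \tag{3.2}$$

Together with (3.1), this proves the lower bound.

For the upper bound, use fractional repetition on the complete graph. The first finisher of group $j$ enters with its partial sum at time $\lceil M_j\rceil$. In each unit slot the current holders of partial sums are paired, and one of each pair sends to the other. By Lemma 2 with $\Phi=2^{\Lambda+1}$, a single worker holds $g$ by time $\lceil\Lambda+1\rceil$. One more message delivers it to the master. ∎

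We can now evaluate the optimum for the delay model of [1, 3].

**Corollary.** *In ordinary time units, let each $T_v$ equal $ad/n$ plus an independent exponential variable of rate $\mu n/d$. Put $\kappa=d\ln2/(\mu Nt_c)$. Under (R1)–(R3), for all values of the parameters,*

$$\left|\,T^*-\Big(\frac{ad}{n}+\frac{d}{\mu N}H_n+t_c\log\sum_{j=1}^nj^{-\kappa}\Big)\right|\le8t_c .$$

*Proof.* Take $t_c=1$. Each $M_j$ is $ad/n$ plus an exponential variable of rate $\lambda=\mu N/d$. The largest has mean $ad/n+H_n/\lambda$. The gap between the $i$-th and $(i+1)$-th largest is $E_i/(i\lambda)$, where the $E_i$ are independent standard exponentials. Hence

$$\Lambda-\max_jM_j=\log\sum_{j=1}^n\exp\Big(-\kappa\sum_{i<j}E_i/i\Big).$$

By convexity of log-sum-exp and concavity of $\log$, the mean of this quantity lies between

$$\log\sum_je^{-\kappa H_{j-1}}\qquad\text{and}\qquad\log\sum_j\prod_{i<j}(1+\kappa/i)^{-1}.$$

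Suppose $\kappa\le2$. Since $\ln j\le H_{j-1}\le1+\ln j$ and $\ln(1+z)\ge z-z^2/2$, the terms on the left are at least $e^{-2}j^{-\kappa}$ and those on the right are at most $e^{\pi^2/3}j^{-\kappa}$. If $\kappa>2$, both sums and $\sum_jj^{-\kappa}$ lie in $[1,2]$. In either case $\mathbb E[\Lambda]$ is within 5 of the stated expression, and Theorem 2 adds at most 3. ∎

## 3.3 Upper bound

We now show that a sparse network nearly attains $\Lambda$ on every realization.

**Theorem 3.** *Let $0<\varepsilon\le1$ and let $D\ge1$ be an integer. There is a topology with at most $(1+\varepsilon D)\rho N$ links and a causal protocol obeying (R1)–(R3) such that, with fractional repetition,*

$$T_C\le\Lambda+\alpha(D,n)+2\log(1/\varepsilon)+C$$

*for every vector of computation times. Here $C$ is an absolute constant.*

The proof only needs each $M_j$ to be finite, so the scheme also tolerates any $s$ workers that never respond.

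The network keeps one binomial tree of each size $2^j$. A set of $K$ partial sums is moved in about $\alpha(D,n)$ hops into the tree of size about $K$. A partial sum whose next relay has not finished is dispatched again. We will show that the total cost of these repeated attempts is covered by the contribution of the slow relays to $\Lambda$.

### 3.3.1 Two building blocks

A *$K$-concentrator* from $L$ to $R$ is a bipartite graph in which every subset of $L$ of size at most $K$ can be matched into $R$.

**Lemma 3.** *Let $1\le K\le|R|$, and let $\gamma\ge2$ be an integer with $(|R|/K)^{\gamma-2}\ge16|L|/|R|$. Then there is a $K$-concentrator from $L$ to $R$ with at most $\gamma|L|$ edges.*

*Proof.* Let each element of $L$ choose $\gamma$ independent uniform neighbours. Hall's condition fails for some set of size at most $K$ with probability at most

$$\sum_{x=1}^K\binom{|L|}x\binom{|R|}x\Big(\frac x{|R|}\Big)^{\gamma x}\le\sum_{x=1}^K\Big[e^2\frac{|L|}{|R|}\Big(\frac x{|R|}\Big)^{\gamma-2}\Big]^x\le\sum_{x\ge1}\Big(\frac{e^2}{16}\Big)^x<1.\qquad∎$$

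**Lemma 4.** *If $1\le x<y\le A_k(x)$ are integers, the integers in $[x,y)$ can be arranged as a tree with root $x$ and height at most $k$, in which each $i$ has at most $i+1$ children, all larger than $i$.*

*Proof.* For $k=0$ there is one integer. For $k\ge1$, cut $[x+1,y)$ at the first $x$ iterates of $A_{k-1}$ starting from $x$. This leaves at most $x+1$ nonempty intervals $[x',y')$, each with $y'\le A_{k-1}(x')$. Apply induction to each, and make their roots the children of $x$. ∎

We also use the usual *binomial schedule* on nodes labelled $0,1,2,\dots$. In step $l=0,1,\dots$, each node whose label is an odd multiple of $2^l$ sends its sum to the node whose label is smaller by $2^l$. On at most $2^j$ nodes this uses the links of a tree and collects everything at node 0 in $j$ steps.

### 3.3.2 Topology

Let the first finisher of each group act for that group. It then suffices to build a network with $(1+\varepsilon D)n$ links on $n$ workers with finishing times $M_j$. Each of its links is replaced by all the links, at most $\rho^2$, between the corresponding groups or between a group and the master.

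Let $b$ be the least power of two with $b\ge C_0/\varepsilon$, where $C_0\ge64$ is an absolute constant fixed below. Split the workers into $n'=\lceil n/b\rceil$ *blocks* of size at most $b$. Once all members of a block have finished, the block runs the binomial schedule and collects its sum at a *leader*. Block $\beta$ is *ready* from time

$$\theta_\beta=\Big\lceil\max_{j\in\beta}M_j\Big\rceil+\log b,\qquad\text{and}\qquad\sum_\beta2^{\theta_\beta}\le2b\,2^\Lambda. \tag{3.3}$$

If $n\le b$, we link the only leader to the master and are done. Otherwise let $J=\lceil\log n'\rceil$, so that $2^J\le4n/b$.

For each *level* $i=0,\dots,J$ put $K_i=2^{J-i}$, and choose sets of workers $V_i$ and $B_i$ with

$$|V_i|=2^{J+1-\lfloor i/2\rfloor},\qquad|B_i|=2K_i .$$

We take these sets disjoint from one another and from the leaders. This is possible because, together with the leaders, they form a set $U$ of size at most $13\cdot2^J\le n$.

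Write $\alpha=\alpha(D,n)$. We arrange the levels as a forest. Levels below $D$ are isolated roots. The others, if any, form the tree given by Lemma 4, which applies because $J+1\le n\le A_\alpha(D)$. The forest has at most $D+1$ roots and height at most $\alpha$. We add the following links:

1. a $K_i$-concentrator from $U$ to $V_i$, for each root level $i$;
2. a $K_i$-concentrator from $V_{i'}$ to $V_i$, whenever $i'$ is the parent of $i$;
3. a $K_i$-concentrator from $V_i$ to $B_i$, for each $i$;
4. a binomial tree on each $B_i$;
5. a complete graph on the master and the roots of the trees $B_i$.

In item 1 a node may be matched to itself, in which case it keeps its sum.

Lemma 3 applies to items 1 and 2 with $\gamma=9$, since $|V_i|/K_i=2^{1+\lceil i/2\rceil}$ and $16|U|/|V_i|\le2^{7+\lfloor i/2\rfloor}$. It applies to item 3 with $\gamma=i+6$. The number of added links is at most

$$9(D+1)|U|+\sum_i\big(9(i+1)+i+6\big)|V_i|+\sum_i|B_i|+(J+2)^2=O(D2^J).$$

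This is at most $\varepsilon Dn$ if $C_0$ is large enough. The blocks use fewer than $n$ links, so the total is as claimed.

### 3.3.3 Protocol

Slot $t$ is the interval $[t,t+1]$. A node is *ready* in slot $t$ if its block has $\theta_\beta\le t$. A *token* is the sum of the gradients of some set of blocks. It is in one of three states: *loose*, *travelling* or *settled*. The leader of block $\beta$ obtains a loose token at time $\theta_\beta$.

**Launch.** Let $K(t)$ be the number of loose tokens at the start of slot $t$. Tokens never split, so $K(t)\le2^J$. If $K(t)\ge1$, these tokens begin travelling as *batch $t$*. Choose the level $i$ with $K_i/2<K(t)\le K_i$, and let $i_0<\dots<i_h=i$ be the path to $i$ from its root in the forest.

In slot $t+l$, for $0\le l\le h$, the batch moves into $V_{i_l}$ along a matching. In slot $t+h+1$ it moves into $B_i$ along a matching, and its tokens become settled. The matchings exist because a batch never grows and $K(t)\le K_i\le K_{i_l}$.

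**Reduce.** We call $t+h+1$ a *delivery slot* of $B_i$, even if the batch has become empty. In a delivery slot, $B_i$ abandons any run in progress and its settled tokens stay in place. In the next $\log|B_i|$ slots it runs the binomial schedule on its settled tokens, unless another delivery interrupts it. In all other slots the tree is *idle*.

**Pair.** The roots of idle trees that hold a token are paired, and one of each pair sends to the other. When such a root holds the sum of all blocks, it sends that sum to the master.

**Cancel.** A scheduled message whose receiver is not ready is cancelled. Its token stays in place and is loose in the next slot.

**Merge.** A node that ends a slot with two tokens adds them. The sum takes the state, and the batch if any, of the token just received.

We check that the protocol obeys the rules. Each node begins a slot with at most one token, so it sends at most one message.

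Each node is also the receiver of at most one *scheduled* message. A level has a fixed depth in the forest, so at most one batch enters a given $V_i$ or $B_i$ in a given slot, and it does so along a matching. Delivery slots, run slots and idle slots of $B_i$ are distinct.

Messages within a block end before its nodes are ready, and all other messages involve only ready nodes. So (R1) and (R2) hold, and the protocol is causal.

Finally, an uninterrupted run leaves settled tokens only at the root of its tree. Messages between roots are never cancelled, since a node holding a token is ready.

### 3.3.4 Completion time

At most one message is cancelled per unready node in each slot. Therefore

$$K(t)\le\#\{\beta:\theta_\beta=t\}+b\cdot\#\{\beta:\theta_\beta\ge t\}.$$

Multiplying by $2^t$, summing over $t$ and using (3.3), we get

$$\sum_tK(t)2^t\le(1+2b)\sum_\beta2^{\theta_\beta}\le6b^22^\Lambda. \tag{3.4}$$

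If the run started by batch $t$ is not interrupted, it ends at time $f(t)=t+h+2+\log|B_i|$. We define $f(t)$ by this formula for every batch. Since $h\le\alpha$ and $|B_i|<4K(t)$, inequality (3.4) gives

$$\sum_{\text{batches }t}2^{f(t)}\le2^{\alpha+4}\sum_tK(t)2^t\le\Phi,\qquad\text{where }\Phi=2^{\alpha+7}b^22^\Lambda .$$

Let $y(t)$ be the number of trees that are idle in slot $t$ and have a token at the root. Let $\nu(t)$ be the number of batches $t'$ with $f(t')=t$. A tree that is idle in slot $t+1$ either was idle in slot $t$ or has just completed a run. Hence $y(t+1)\le\lceil y(t)/2\rceil+\nu(t+1)$.

Put $t^*=\lceil\log\Phi\rceil$. Every $\theta_\beta$ and every $f(t)$ is at most $t^*$. So if the protocol is still running at time $t^*$, all tokens are at roots of idle trees. By Lemma 2 there is only one, and it is sent to the master. Thus

$$T_C\le t^*+1\le\Lambda+\alpha+2\log b+9 .$$

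Since $b\le2C_0/\varepsilon$, Theorem 3 follows. ∎

## 3.4 Lower bound

Fix any placement. We first find many disjoint sets of workers, none of which the master can bypass.

**Lemma 5.** *There are $m=\lceil n/(2\rho^2)\rceil$ disjoint sets of exactly $\rho$ workers, each containing all the holders of some data point.*

*Proof.* A point has at most $\rho$ holders on average, so at least $d/(\rho+1)$ points have at most $\rho$ holders. Among these, take a maximal family with disjoint holder sets. Each chosen holder set meets the holder sets of at most $\rho d/n$ points, so the family has at least $n/(\rho(\rho+1))\ge n/(2\rho^2)$ members. Keep $m$ of the holder sets and pad them disjointly to size $\rho$, which is possible because $m\rho\le N$. ∎

We call these sets *cells*. Put $\tau=\log n$. For $0<q\le1$, let $P_q$ be the distribution that takes the value $\tau$ with probability $q^{1/\rho}$ and the value 0 otherwise. A cell is *slow* if all its members have time $\tau$. Cells are slow independently, each with probability $q$.

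By Lemma 1(a), each slow cell contains a used worker with $\ell_v\ge\tau$. We choose one as its *representative*. By Jensen's inequality, under $P_q$,

$$\mathbb E[\Lambda]\le\log(n+qn2^\tau)=\tau+\log(1+qn). \tag{3.5}$$

Under $P_1$, at least $n$ workers with $\ell_v\ge\tau$ are needed to cover the data. Lemma 1(b) then gives $T_C\ge\tau+\log n=\Lambda$. This settles the next two theorems whenever the excess they claim is not positive.

### 3.4.1 Case 1: Sparse networks

**Theorem 4.** *Let $\Delta\ge1$ be an integer. For every placement of load at most $\rho/N$ and every topology with at most $\Delta N$ links, there is a $q$ such that under $P_q$ every protocol obeying (R1) and (R3) has*

$$\mathbb E[T_C]\ge\mathbb E[\Lambda]+\alpha(\Delta\rho^3,n)-2\log\rho-11 .$$

The proof finds a density of stragglers at which most of their messages cannot meet for $k$ steps. At this density, nodes of low degree are too local to bring two stragglers together, nodes of high degree are too few to serve them, and nodes of intermediate degree carry almost no links.

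*Proof.* Put $\Gamma=\Delta\rho^3$ and $k=\alpha(\Gamma,n)-5$. We may assume $k\ge1$. The degrees in the topology sum to at most $2\Delta N\le4\Gamma m$. Let $y=A_{k+3}(\Gamma)$. By (2.1),

$$y\ge2^{k+10}\Gamma,\qquad A_{k+3}(y)\le A_{k+4}(\Gamma)<n .$$

**Choosing the density.** Give each node $u$, including the master, the weight $w(u)=(1+\deg u)^{2k}$. For an interval $I$, let $e(I)$ be the sum of the degrees of the nodes with weight in $I$. We construct nested intervals

$$I_j=\big(Y_j,\ A_{k+2-j}(Y_j)\big],\qquad j=-1,0,\dots,k,$$

starting from $Y_{-1}=y$. By the definition of Ackermann's function, $I_{j-1}$ is a disjoint union of $Y_{j-1}+1$ intervals of the form $(z,A_{k+2-j}(z)]$. Let $I_j$ be one of these with the least value of $e$. Then $Y_j\ge Y_{j-1}$ and

$$e(I_j)\le e(I_{j-1})/Y_{j-1}. \tag{3.6}$$

In particular $e(I_0)\le4\Gamma m/y$. Put

$$Y=Y_k,\qquad X=A_2(Y),\qquad q=Y^{-2}.$$

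Since $2^Y\le X<n$, we have $2^{k+10}\Gamma\le Y\le\log n$. It follows that

$$qm\ge n/Y^3\ge\max\big(2^{k+1},\ n/\log^3n\big). \tag{3.7}$$

**Three obstructions.** The following notions depend only on the topology and the cells.

A node is *heavy* if its weight exceeds $X$. Its degree is then at least $2^{Y/(2k)}-1\ge2^{\sqrt Y}-1\ge Y^3$. So there are at most $4\Gamma m/Y^3$ heavy nodes.

A node $v_0$ is *bad* if there is a path $v_0,\dots,v_j$, with $0\le j\le k$ and no heavy node, such that $w(v_j)>Y_j$. On a shortest such path, $w(v_j)\in(Y_j,X]\subseteq I_j$, and all earlier nodes have weight at most $Y_{j-1}$. For $j=0$ there are at most $e(I_0)$ such paths. For $j\ge1$, counting backwards from $v_j$ gives at most $e(I_j)Y_{j-1}$, which is at most $e(I_0)$ by (3.6). So there are at most $4(k+1)\Gamma m/y$ bad nodes.

Two cells are *close* if they are joined by a walk of at most $2k$ links, all of whose nodes have weight at most $Y$. By the definition of the weights, such walks reach at most $Y$ nodes from any starting node. So each cell is close to at most $\rho Y$ others.

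**Two likely events.** Let $S$ be the number of slow cells. Let $S_0$ be the number of slow cells that contain a bad node or are close to another slow cell. Then

$$\mathbb E[S_0]\le q\,\frac{4(k+1)\Gamma m}{y}+mq^2\rho Y\le qm\,\frac{4k+5}{2^{k+10}} .$$

Define $\mathcal E_1=\{S\ge qm/2\}$ and $\mathcal E_2=\{S_0\le qm/8\}$. Chebyshev's and Markov's inequalities give

$$\mathbb P[\mathcal E_1^c]\le\frac4{qm}\le\frac{4\log^3n}n,\qquad\mathbb P[\mathcal E_2^c]\le\frac{4k+5}{2^{k+7}}\le\frac1k. \tag{3.8}$$

**Bounding the completion time.** Consider any execution on $\mathcal E_1$. Lemma 1(b) and (3.7) give

$$T_C\ge\tau+\log(qm/2)\ge\tau+k. \tag{3.9}$$

From each representative, follow the critical tree upwards to the first node with $\ell\ge\tau+k$. Call this path its *segment*. It exists by (3.9), and it has at most $k$ links.

A node $u$ lies on at most $2^k$ segments. At most one of them starts at $u$. Every other enters from a child $u'$ with $\tau\le\ell_{u'}<\tau+k$. These children have distinct values of $\lfloor\ell_{u'}-\tau\rfloor\in\{0,\dots,k-1\}$, and by Lemma 1(b) the subtree of $u'$ contains at most $2^{\lfloor\ell_{u'}-\tau\rfloor}$ representatives. The total is at most $1+(2^k-1)$.

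Consequently, at most $2^k\cdot4\Gamma m/Y^3\le qm/256$ segments meet a heavy node. On $\mathcal E_1\cap\mathcal E_2$, at least $qm/4$ slow cells are not counted in $S_0$ and have a segment with no heavy node.

Every node on these segments has weight at most $Y$, because the representatives are not bad. The segments end at distinct nodes, because no two of the cells are close. So at least $qm/4$ nodes have $\ell\ge\tau+k$, and Lemma 1(b) gives

$$T_C\ge\tau+k+\log(qm/4). \tag{3.10}$$

Let $t_0=\tau+\log(qm/4)$, so that $0\le t_0$ and $t_0+k\le3\log n$. Combining (3.8), (3.9) and (3.10),

$$\mathbb E[T_C]\ge t_0\,\mathbb P[\mathcal E_1]+k\,\mathbb P[\mathcal E_1\cap\mathcal E_2]\ge t_0+k-1-\frac{12\log^4n}n\ge t_0+k-2 .$$

On the other hand, (3.5) gives $\mathbb E[\Lambda]\le\tau+\log(2qn)\le t_0+4+2\log\rho$. The difference is at least $k-6-2\log\rho$, as claimed. ∎

*Proof of Theorem 1.* Apply Theorem 3 with $\varepsilon=1/2$ and $D=\lfloor\Delta/\rho\rfloor\ge2$. The network has at most $(1+D/2)\rho N\le\Delta N$ links. By Theorem 2 its regret is at most $\alpha(D,n)+O(1)$. Conversely, Theorems 2 and 4 show that every scheme with at most $\Delta N$ links has regret at least $\alpha(\Delta\rho^3,n)-2\log\rho-14$. Since $\Delta\le2\rho D$, inequality (2.2) lets us replace the first argument of $\alpha$ by $\Delta$ in both bounds, at a cost of $O(\log 2\rho)$. ∎

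### 3.4.2 Case 2: Trees

**Theorem 5.** *For every placement of load at most $\rho/N$ and every tree topology, there is a $q$ such that under $P_q$ every protocol obeying (R1) and (R3) has*

$$\mathbb E[T_C]\ge\mathbb E[\Lambda]+\frac{\log n}{1024\rho^2}-2\log\rho-6 .$$

Under $P_q$ we always have $\Lambda\le2\log n$. So for fixed $s$ and large $N$, the loss in Theorem 5 is a constant fraction of the optimal completion time.

The reason is that collecting $2^\sigma$ results in close to $\sigma$ steps forces most of them to start at depth close to $\sigma/2$. In a tree, a cell offers only $\rho$ depths.

*Proof.* Put $\omega=\tau/(16\rho)$ and $\eta=\omega^2/(4\tau)=\tau/(1024\rho^2)$. We may assume $\eta\ge\log(8\rho^2)$, and hence $\tau\ge3072\rho^2$.

Consider the $2\rho$ values $\sigma=\tau/2+j\tau/(4\rho)$ for $1\le j\le2\rho$. The open intervals of radius $\omega$ about the points $\sigma/2$ are disjoint, and the depths of the members of a cell fall in at most $\rho$ of them. So we can choose $\sigma$ such that at least $m/2$ cells have no member with depth in $(\sigma/2-\omega,\ \sigma/2+\omega)$.

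Take $q=2^\sigma/n$, and let $S'$ be the number of these cells that are slow. Its mean is at least $2^\sigma/(4\rho^2)$. By Chebyshev's inequality, with probability at least $1-16\rho^2/\sqrt n$,

$$S'\ge2^\sigma/(8\rho^2). \tag{3.11}$$

Assume (3.11), and let $x=\lfloor T_C-\tau\rfloor$. Lemma 1(b) gives $2^x\ge S'$, so $x\ge\sigma-\eta$. Suppose also that $x\le\sigma+\eta$. Then $x\le2\tau$, and the depth of each of the $S'$ representatives differs from $x/2$ by at least $\omega-\eta/2\ge\omega/2$.

Since the topology is a tree, depth in the critical tree equals depth in the topology. Lemma 1(b) and Hoeffding's inequality give

$$S'\le\sum_{|\delta-x/2|\ge\omega/2}\binom x\delta\le2^{x+1}e^{-\omega^2/(2x)}\le2^{x+1-\eta}.$$

With (3.11), this yields $x\ge\sigma+\eta-4-2\log\rho$. The same bound holds trivially if $x>\sigma+\eta$.

The failure of (3.11) lowers the resulting bound on $\mathbb E[T_C]$ by at most $3\tau\cdot16\rho^2/\sqrt n\le1$. Hence $\mathbb E[T_C]\ge\tau+\sigma+\eta-5-2\log\rho$. By (3.5), $\mathbb E[\Lambda]\le\tau+\sigma+1$, and the theorem follows. ∎

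## 3.5 Communicating while computing

Suppose now that (R2) is dropped. A worker may then receive and relay at any time, although its own gradients are available only from $T_v$. Theorems 3, 4 and 5 hold as stated. Theorem 2 does not, because a complete network can now finish somewhat before $\Lambda$. This changes the regret as follows.

**Theorem 6.** *Fix $s$ and an integer $\Delta\ge2\rho$. Under (R1) and (R3) alone, as $N\to\infty$,*

$$\log\log N-O(1)\le\mathrm{Reg}(N,s,\Delta)\le\log\log N+\alpha(N)+O(1),$$

*where the constants depend on $s$ and $\Delta$. The scheme of Theorem 3 attains the upper bound.*

*Proof.* We first derive the lower bound. Let $P$ be exponential with rate $(\ln2)/\rho$, so that $\mathbb P[M_j\ge t]=2^{-t}$. Let $M_{[i]}$ be the $i$-th largest of the $M_j$.

On the complete graph, place the first finishers of the groups in a binomial tree rooted at the master, so that the $i$-th latest sends at time $T_C-\lceil\log(i+1)\rceil$. This achieves $T_C\le1+\max_i(M_{[i]}+\log i)$. For $z\ge0$,

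$$\mathbb P\big[M_{[i]}+\log i\ge\log n+z\big]\le\binom ni\Big(\frac i{n2^z}\Big)^i\le(e2^{-z})^i .$$

Summing over $i$ and integrating over $z\ge3$ gives $T^*(P)\le\log n+O(1)$.

Now take any scheme with at most $\Delta N$ links, and put $\Gamma=\Delta\rho^3$. At least $m'=\lceil m/2\rceil$ cells have total degree at most $8\Gamma$. Let $M'_1,\dots,M'_{m'}$ be the earliest finishing times in $m'$ such cells. They are i.i.d. with the law of $M_1$. Lemma 1(a) and (c) give

$$2^{T_C}\ge2^{-8\Gamma}\sum_{j\le m'}2^{M'_j}.$$

The calculation in the Corollary, with $\kappa=1$, shows that the logarithm of this sum has mean $\log m'+\log\log m'+O(1)$. Hence $\mathbb E[T_C]\ge\log n+\log\log n-O(1)$, which proves the lower bound.

For the upper bound, consider any execution of any scheme, and the used workers with $T_v\le\ell_v$. By Lemma 1(b), the $i$-th latest of them to finish has $2^{T_v}\le2^{T_C}/i$. These workers cover the data, so $Z\le H_N2^{T_C}$, with $Z$ as in (3.1). By (3.2), $T^*(P)\ge\mathbb E[\Lambda]-\log H_N$ for every $P$. Now apply Theorem 3 with $\varepsilon=D=1$. ∎

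# Chapter 4. Conclusion

We studied the choice of topology for single-port gradient aggregation when the delay distribution is unknown, the load is $(s+1)/N$ and scheduling signals are free. For fixed $s$, every tree loses order $\log N$ message times on some i.i.d. distribution, whatever code it uses. A suitable network with $O(N)$ links loses only $\alpha(N)+O(1)$ when workers are silent until they finish. No network with linearly many links improves on this by more than an additive constant. When workers can communicate while computing, the same network is optimal to first order, with loss $(1+o(1))\log\log N$.

In both settings, one layer of fractional repetition is all the coding required. The rest of the gain over a tree comes from letting partial sums take different routes according to how many are waiting.

# Chapter 5. Future Work

Our protocol relies on a scheduler that knows which workers have finished and computes the matchings. It is open whether the same bound can be reached using only a constant number of exchanges between neighbours in each slot. The concentrators are obtained probabilistically and the block size is a large constant, so explicit networks with small constants would be needed for practical cluster sizes.

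We have compared schemes at a common load and a common delay distribution. Optimizing over unequal loads, with delays that depend on the load, is a separate problem. So is allowing gradient vectors to be split and pipelined. Finally, the additive $O(\log(s+2))$ gap in Theorem 1 and the additive $\alpha(N)$ gap in Theorem 6 remain to be closed.
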